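\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Bandwidth Bound Connecting PID and ADRC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Huang and Guo proved that active disturbance rejection control (ADRC) achieves global asymptotic tracking once the bandwidth of its reduced-order extended state observer (ESO) exceeds an explicit bound. Their theorem covers scalar second-order plants whose nonlinearity has bounded partial derivatives, with a convergent additive disturbance and a convergent reference. This paper gives a short proof under the same hypotheses and with the same bound. The closed loop is written as an oscillator whose energy is a sum of nonnegative terms, and the dissipation that this energy lacks is taken from the ESO itself. No matrix inequality or invariance principle is needed. A separate argument, built on a Lyapunov function of Zhao, Zhu and Guo, determines the best possible bound for the same class of problems.
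\end{abstract}

\noindent\textbf{Keywords:} nonlinear uncertain systems, PID, ADRC, extended state observer, global tracking

\section{Introduction}

A basic question about proportional-integral-derivative (PID) control \cite{AH} is which gains work for every plant in a given nonlinear class. For second-order plants with bounded partial derivatives, Zhao and Guo \cite{ZG} found an explicit region of such gains. It was enlarged by Zhang and Guo \cite{ZhG} and again by Yao \cite{Yao}. Recently, Zhao, Zhu and Guo \cite{ZZG} showed that, for autonomous plants and constant setpoints, the exact region is given by the Routh--Hurwitz conditions of a single linear plant.

Active disturbance rejection control (ADRC) \cite{Han,HX} estimates the unknown dynamics with an extended state observer (ESO) and subtracts the estimate from the input. Zhong, Huang and Guo \cite{ZHG} identified ADRC with a reduced-order ESO as a PID controller. Their main theorem \cite[Theorem~1]{ZHG} turns the region of \cite{ZhG} into a bound on the ESO bandwidth above which global tracking is guaranteed.

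That theorem allows the disturbance and the reference to converge arbitrarily slowly. The natural energy of a PID loop dissipates in the tracking error and its derivative, but not in the integrator state. In \cite{Yao,ZZG} the missing dissipation is handled by an invariance argument, which does not apply to the forced loop. In \cite{ZHG} a small cross term is inserted into the energy. This affects the sign of both the function and its derivative, so two $3\times3$ matrices must be proved positive definite. The first is treated through its minors, and for the second the reader is referred to the analysis in \cite{ZhG}.

In this paper, we prove the theorem without either matrix. The third state of the loop is a pure integrator in PID coordinates, but in ADRC coordinates it is a stable filter, driven by quantities that the energy already controls. Adding the square of this filter state supplies the missing dissipation and cannot spoil positivity. The energy therefore needs no cross term, and it can be written as a sum of nonnegative terms. As a complement, we extend the exact condition of \cite{ZZG} to the forced problem of \cite{ZHG}, which gives the optimal bandwidth bound.

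Section 2 fixes the plant and the controller. Section 3 states the theorems and compares their proofs with earlier ones. Section 4 evaluates the bounds in an example, and Section 5 concludes. Appendix A contains the complete proofs.

\section{Problem Description}

The setting is that of \cite{ZHG}. The plant is
\begin{equation}\label{sys}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,t)+u,
\end{equation}
with measured state $(x_1,x_2)\in\R^2$, input $u$ and unknown $f$. The reference $y^*(t)$ is bounded and, for some constant $y^{**}$,
\begin{equation}\label{ref}
y^*(t)\to y^{**},\qquad \dot y^*(t)\to0,\qquad \ddot y^*(t)\to0\qquad(t\to\infty).
\end{equation}
It is passed through the filter
\begin{equation}\label{r}
\ddot r=-2c_r\dot r-c_r^2(r-y^*),\qquad r(0)=x_1(0),\quad \dot r(0)=x_2(0),
\end{equation}
where $c_r>0$. This linear filter is stable, so $r\to y^{**}$ and $\dot r\to0$.

The reduced-order ESO with bandwidth $\omega_o>0$ and the ADRC law with gains $k_{ap},k_{ad}>0$ are
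\begin{gather}
\dot\xi=-\omega_o\xi-\omega_o^2x_2-\omega_ou,\qquad \hat f=\xi+\omega_ox_2,\qquad \hat f(0)=0,\label{eso}\\
u=-k_{ap}(x_1-r)-k_{ad}(x_2-\dot r)-\hat f+\ddot r.\label{u}
\end{gather}
As observed in \cite{ZHG}, this is a PID controller with feedforward $\ddot r$ and gains
\begin{equation}\label{gains}
k_p=k_{ap}+\omega_ok_{ad},\qquad k_d=k_{ad}+\omega_o,\qquad k_i=\omega_ok_{ap}.
\end{equation}
The problem is to find the bandwidths for which
\begin{equation}\label{goal}
\lim_{t\to\infty}x_1(t)=y^{**},\qquad \lim_{t\to\infty}x_2(t)=0.
\end{equation}

\section{Main Results}

Given $L_1,L_2,L_3>0$, let $\mathcal F$ be the class of functions $f=h(x_1,x_2)+w(t)$, with $h\in C^1(\R^2)$, such that everywhere
\[
\Big|\frac{\partial h}{\partial x_1}\Big|\le L_1,\qquad
\Big|\frac{\partial h}{\partial x_2}\Big|\le L_2,\qquad
|w|\le L_3,\qquad |\dot w|\le L_3,
\]
and such that $w_\infty=\lim_{t\to\infty}w(t)$ exists. For $f\in\mathcal F$ the closed loop is globally Lipschitz in its state, so its solutions exist for all $t\ge0$.

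\subsection{The lower bound to the bandwidth of the ESO}

Write
\[
p=k_p-L_1,\qquad d=k_d-L_2.
\]
Through \eqref{gains}, the following are polynomials in $\omega_o$, of degrees two and four:
\begin{align}
D&=pd-k_i=k_{ad}\omega_o^2+[k_{ad}(k_{ad}-L_2)-L_1]\omega_o+(k_{ap}-L_1)(k_{ad}-L_2),\label{D}\\
N&=D^2-L_2^2k_id.\label{N}
\end{align}
The coefficients of $N$ are the numbers $n_0,\dots,n_4$ of \cite[(10)]{ZHG}. Hence the bound defined in \cite[(11)]{ZHG} is
\begin{equation}\label{star}
\omega_o^*=\max\Big(\Big\{0,\ \frac{L_1-k_{ap}}{k_{ad}},\ L_2-k_{ad}\Big\}\cup\{\omega\in\R:N(\omega)=0\}\Big).
\end{equation}

\begin{Theorem}[Tracking Performance, \cite{ZHG}]\label{T1}
Let $L_1,L_2,L_3,k_{ap},k_{ad},c_r>0$ and $\omega_o>\omega_o^*$. Then the closed loop \eqref{sys}, \eqref{r}--\eqref{u} satisfies \eqref{goal} for every $f\in\mathcal F$, every reference obeying \eqref{ref} and every $(x_1(0),x_2(0))\in\R^2$.
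\end{Theorem}

The proof in Appendix A rests on two scalar inequalities. Let $e=x_1-r$, let $q$ be the deviation of $\hat f$ from its equilibrium value, and let $\Delta(t)\to0$ collect the forcing. An oscillator energy $E\ge0$ and the ESO satisfy
\[
\dot E\le-c_1(e^2+\dot e^2)+C_1\Delta^2,\qquad
\frac{\mathrm d}{\mathrm dt}q^2\le-\omega_oq^2+C_2(e^2+\dot e^2+\Delta^2),
\]
with positive constants $c_1,C_1,C_2$. A weighted sum of the two gives the theorem. The table shows what becomes of each stage of the original proof.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.20\textwidth}p{0.39\textwidth}p{0.30\textwidth}}
\hline
Stage & Proof in \cite{ZHG} (its numbering) & Present proof\\
\hline
Free parameter & A tuned quotient and the relations (A10)--(A12) & The midpoint of an interval\\
Positivity & Minors and eigenvalue bounds of $3\times3$ matrices, (A13)--(A17) & Each term is nonnegative\\
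Dissipation in the third state & A cross term, a state-dependent $3\times3$ matrix in (A18), and an appeal to \cite{ZhG} & The ESO equation multiplied by $2q$\\
\hline
\end{tabular}
\end{center}

\begin{Remark}
The energy $E$ belongs to the quadratic-plus-integral family used in \cite{ZG,ZhG,Yao,ZHG}. When expanded, it is the function of \cite{ZHG} with the cross term deleted and another value of the parameter $\mu$. The factorization $k_i=\kappa\mu$ used to derive it also appears in \cite{ZZG}. Making a Lyapunov function strict by adding an auxiliary one is a standard device; see \cite{MM}, and \cite{SW} for detectability inequalities like the one for $q^2$. The simplification comes from recognizing that the ESO already provides the auxiliary function, and from leaving $E$ in oscillator form.
\end{Remark}

\subsection{The best possible bound}

The bound \eqref{star} can be improved by replacing the quartic $N$ with the quadratic $D$. Put
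\begin{equation}\label{sharp}
\omega_o^\sharp=\max\big(\{0\}\cup\{\omega\in\R:D(\omega)=0\}\big).
\end{equation}

\begin{Theorem}[Exact Bandwidth]\label{T2}
Let $L_1,L_2,L_3,k_{ap},k_{ad},c_r,\omega_o>0$. The closed loop \eqref{sys}, \eqref{r}--\eqref{u} satisfies \eqref{goal} for every $f\in\mathcal F$, every reference obeying \eqref{ref} and every $(x_1(0),x_2(0))\in\R^2$ if and only if
\begin{equation}\label{RH}
d>0\qquad\text{and}\qquad pd>k_i.
\end{equation}
Consequently, $\omega_o^\sharp$ is the smallest nonnegative number that can replace $\omega_o^*$ in Theorem~\ref{T1}.
\end{Theorem}

This result is also proved in Appendix A. It is not used in the proof of Theorem~\ref{T1}.

\begin{Remark}
For autonomous plants and constant references, the exactness of \eqref{RH} is due to Zhao, Zhu and Guo \cite{ZZG}, who treat a larger class of nonlinearities. The function $U_\kappa$ in our proof and its unforced dissipation identity are, up to notation, those of \cite[Lemma~3.2]{ZZG}; both are derived again below. What we add is that the sum of two such functions, for two values of $\kappa$, is a strict Lyapunov function when $f\in\mathcal F$. This replaces the invariance argument and admits time-varying $w$ and $y^*$.
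\end{Remark}

\section{A Numerical Example}

The simulations in \cite{ZHG} use $k_{ap}=k_{ad}=4$ and plants whose partial derivatives are bounded by $L_1=L_2=6$. In this case
\[
D=4\omega_o^2-14\omega_o+4,\qquad N=D^2-144\,\omega_o(\omega_o-2).
\]
Thus $\omega_o^*\approx5.75$ (reported as $6$ in \cite{ZHG}), whereas $\omega_o^\sharp=(7+\sqrt{33})/4\approx3.19$. Every bandwidth above $\omega_o^\sharp$ gives global tracking for the whole class. At $\omega_o=\omega_o^\sharp$, the loop with $f=6x_1+6x_2$ has an undamped oscillation.

\section{Conclusion}

The tracking theorem of \cite{ZHG} follows from one energy estimate and the ESO equation. Each form of the controller contributes one half of the proof: the PID form gives the energy, and the ADRC form gives the dissipation in the third state. For the same class of plants and references, the optimal bandwidth bound is determined by the quadratic \eqref{D}.

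\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The letters $c,C,\gamma,c_1,C_1,C_2$ denote positive constants independent of time and of the solution. The values of $c$ and $C$ may change from line to line.

\subsection*{Proof of Theorem \ref{T1}}

\noindent\emph{Step 1: the error equations.} Let $f_\infty=h(y^{**},0)+w_\infty$ and
\[
e=x_1-r,\qquad v=\dot e,\qquad q=\hat f-f_\infty,\qquad g(e,v)=h(y^{**}+e,v)-h(y^{**},0).
\]
Along a solution, $f-f_\infty=g(e,v)+\Delta(t)$, where
\[
|\Delta|\le L_1|r-y^{**}|+L_2|\dot r|+|w-w_\infty|\to0.
\]
Equations \eqref{sys}, \eqref{eso} and \eqref{u} become
\begin{equation}\label{adrc}
\dot v+k_{ad}v+k_{ap}e=g+\Delta-q,\qquad \dot q=\omega_o(g+\Delta-q).
\end{equation}
Hence $z=(q-\omega_ov-\omega_ok_{ad}e)/k_i$ satisfies
\begin{equation}\label{pid}
\dot z=e,\qquad \dot v+k_dv+k_pe+k_iz=g+\Delta.
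\end{equation}

\medskip\noindent\emph{Step 2: the gains.} On $(\omega_o^*,\infty)$ we have $k_i,d>0$. The continuous function $D-L_2\sqrt{k_id}$ has no zero there, by \eqref{N} and \eqref{star}, and it tends to $+\infty$. So it is positive. With $\nu=\sqrt{k_i/d}$, division by $d$ gives $p-\nu^2>L_2\nu$. Let $\kappa$ be the midpoint of $[\nu^2,p]$ and let $\mu=k_i/\kappa$. Since $d=\mu\kappa/\nu^2$,
\begin{equation}\label{mid}
m:=p-\kappa=\kappa-\nu^2>\tfrac12L_2\nu,\qquad d-\mu=\mu m/\nu^2>0.
\end{equation}

\medskip\noindent\emph{Step 3: the energy.} In terms of $\eta=e+\mu z$, equation \eqref{pid} is the oscillator
\begin{equation}\label{osc}
\ddot\eta+\kappa\eta+(k_d-\mu)v+\phi(e)=\rho+\Delta,
\end{equation}
where $\phi(e)=(k_p-\kappa)e-g(e,0)$ and $\rho=g(e,v)-g(e,0)$. The bounds on $h$ give $e\phi(e)\ge me^2$ and $|\rho|\le L_2|v|$. Also $k_d>d>\mu$, so all four terms of
\[
E=\frac12\dot\eta^2+\frac\kappa2\eta^2+\frac\mu2(k_d-\mu)e^2+\int_0^e\phi(\tau)\dd\tau
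\]
are nonnegative. Multiplying \eqref{osc} by $\dot\eta=v+\mu e$, we get
\begin{align*}
\dot E&=-\mu e\phi(e)-(k_d-\mu)v^2+(v+\mu e)(\rho+\Delta)\\
&\le-\mu me^2-(d-\mu)v^2+\mu L_2|ev|+(v+\mu e)\Delta\\
&\le-\mu\big(m-\tfrac12L_2\nu\big)\big(e^2+v^2/\nu^2\big)+(v+\mu e)\Delta.
\end{align*}
The last line uses \eqref{mid} and $|ev|\le\frac\nu2(e^2+v^2/\nu^2)$. As $m>\frac12L_2\nu$, Young's inequality yields
\begin{equation}\label{dE}
\dot E\le-c_1(e^2+v^2)+C_1\Delta^2.
\end{equation}

\medskip\noindent\emph{Step 4: the observer.} Multiply the second equation of \eqref{adrc} by $2q$. Since $|g|\le L_1|e|+L_2|v|$,
\begin{equation}\label{dq}
\frac{\mathrm d}{\mathrm dt}q^2\le\omega_o\big[(g+\Delta)^2-q^2\big]\le-\omega_oq^2+C_2(e^2+v^2+\Delta^2).
\end{equation}
Let $V=E+\frac{c_1}{2C_2}q^2$. Then $V\le C(e^2+v^2+q^2)$, because $\eta$ and $\dot\eta$ are linear in $(e,v,q)$ and $|\phi(e)|\le C|e|$. By \eqref{dE} and \eqref{dq},
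\[
\dot V\le-c(e^2+v^2+q^2)+C\Delta^2\le-\gamma V+C\Delta^2.
\]
Since $\Delta$ is continuous and tends to zero,
\begin{equation}\label{gron}
V(t)\le \exp(-\gamma t)V(0)+C\int_0^t\exp(-\gamma(t-\tau))\,\Delta(\tau)^2\dd\tau\longrightarrow0.
\end{equation}
Each term of $E$ therefore tends to zero, so $e\to0$ and $v=\dot\eta-\mu e\to0$. Thus $x_1=r+e\to y^{**}$ and $x_2=\dot r+v\to0$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{T2}}

Step 1 above holds for every $\omega_o>0$, and we keep its notation.

\medskip\noindent\emph{Necessity.} Take $f=L_1x_1+L_2x_2$, $y^*\equiv1$ and $(x_1(0),x_2(0))=(1,0)$. Then $r\equiv1$, $\Delta\equiv0$, $e(0)=\dot e(0)=0$ and $\ddot e(0)=L_1$. Differentiating \eqref{pid} shows that $e$ has Laplace transform
\[
\frac{L_1}{s^3+ds^2+ps+k_i}.
\]
No pole is cancelled, so $e\to0$ forces every root of the cubic to have negative real part. The Routh--Hurwitz criterion gives \eqref{RH}.

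\medskip\noindent\emph{Sufficiency.} Assume \eqref{RH}. Take any $\kappa\in(k_i/d,\,p)$ and put
\[
\mu=k_i/\kappa,\qquad \zeta=v+\kappa z,\qquad H(e,v)=(k_p-\kappa)e+(k_d-\mu)v-g(e,v).
\]
Then $H(0,0)=0$, and both partial derivatives of $H$ take values in a bounded interval $[\varepsilon,M]$, where $\varepsilon=\min\{p-\kappa,d-\mu\}>0$. By \eqref{pid},
\begin{equation}\label{zeta}
\dot\zeta=\dot v+\kappa e=-\mu\zeta-H(e,v)+\Delta.
\end{equation}
As in \cite{ZZG}, define
\[
S(e,\zeta,\theta)=-\int_0^\theta\big[\mu\zeta+H(e+\theta-\tau,\mu\tau)\big]\dd\tau,\qquad
U_\kappa=\frac12(v^2+\kappa e^2)+\max_{\theta\in\R}S(e,\zeta,\theta).
\]
The function $S$ is $C^1$ and vanishes at $\theta=0$. The lower bounds on the derivatives of $H$ give
\[
S\le-\theta[\mu\zeta+H(e,0)]-\varepsilon\theta^2/2.
\]
So the maximum is attained, every maximizer satisfies $|\theta|\le2|\mu\zeta+H(e,0)|/\varepsilon$, and
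\begin{equation}\label{Ubound}
\tfrac12(v^2+\kappa e^2)\le U_\kappa\le C(e^2+v^2+z^2).
\end{equation}
Locally the maximum may be taken over a fixed compact set. Hence $U_\kappa$ is locally Lipschitz in $t$ along a solution.

Consider a time $t>0$ at which $U_\kappa$ is differentiable, and a maximizer $\theta$ at that time. With this $\theta$ frozen, $\max S-S$ is nonnegative and vanishes at $t$. Thus $\dot U_\kappa(t)$ may be computed with $\theta$ frozen. Differentiation of $S$ and the mean value theorem give $\alpha,\beta\in[\varepsilon,M]$ such that
\begin{gather*}
S_\zeta=-\mu\theta,\qquad S_e=-\alpha\theta,\qquad 0=S_\theta=-\mu\zeta-H(e,\mu\theta)-\alpha\theta,\\
H(e,v)-H(e,\mu\theta)=\beta(v-\mu\theta).
\end{gather*}
Together with \eqref{zeta}, these give
\begin{align*}
\dot\zeta&=\alpha\theta-\beta(v-\mu\theta)+\Delta,\\
\dot U_\kappa&=(v-\mu\theta)\dot\zeta-\alpha\theta v
=-\alpha\mu\theta^2-\beta(v-\mu\theta)^2+(v-\mu\theta)\Delta.
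\end{align*}
The first line implies $v^2+\dot\zeta^2\le C[\theta^2+(v-\mu\theta)^2+\Delta^2]$. By Young's inequality, the second then yields
\begin{equation}\label{dU}
\dot U_\kappa\le-c\big[v^2+(\dot v+\kappa e)^2\big]+C\Delta^2\qquad\text{for almost every }t.
\end{equation}

Now choose distinct $\kappa_1,\kappa_2\in(k_i/d,\,p)$ and let $V=U_{\kappa_1}+U_{\kappa_2}$. Both $e$ and $\dot v$ are linear combinations of $\dot v+\kappa_1e$ and $\dot v+\kappa_2e$. Moreover, $z^2\le C(e^2+v^2+\dot v^2+\Delta^2)$ by \eqref{pid}. Adding the two copies of \eqref{dU} and using \eqref{Ubound}, we obtain
\[
\dot V\le-c(e^2+v^2+z^2)+C\Delta^2\le-\gamma V+C\Delta^2\qquad\text{for almost every }t.
\]
Since $V$ is locally Lipschitz, \eqref{gron} holds again. By \eqref{Ubound}, $e\to0$ and $v\to0$, which gives \eqref{goal}.

\medskip\noindent\emph{The threshold.} On $(\omega_o^\sharp,\infty)$ we have $D>0$, that is, $pd>k_i>0$. So $d$ has no zero on this interval, and it is positive there because it is positive for large $\omega_o$. Thus \eqref{RH} holds for all $\omega_o>\omega_o^\sharp$. If $\omega_o^\sharp>0$, then $D(\omega_o^\sharp)=0$ and \eqref{RH} fails at $\omega_o=\omega_o^\sharp$, so no smaller bound is valid. \hfill$\blacksquare$

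\end{document}
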